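# Uniform Global Exponential Quadrotor Tracking of References That Avoid Free Fall, Using Unsaturated Thrust and Hybrid Control on $\mathcal S^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrust direction controllers for quadrotors extend a stabilizing law for the double integrator to the attitude kinematics. Leomanni et al. proved almost global stability of such an extension, provided that the commanded thrust vector never vanishes. We remove this proviso and make the result global. References are assumed to have bounded acceleration and jerk and to stay away from free fall. Any smooth stabilizer with a strict Lyapunov function is extended to a controller with positive thrust and one binary state. This controller achieves uniform global asymptotic tracking, certified by an explicit composite Lyapunov function. For globally Lipschitz stabilizers with a quadratic-type Lyapunov function, including all linear ones, tracking is uniformly globally exponential and input-to-state stable for force disturbances of any size, with bounded angular velocity. The thrust is not saturated, which is necessary for such an estimate. A smooth version without the binary state gives almost global asymptotic tracking and global practical tracking. In the absence of disturbances, the global exponential estimate extends to torque inputs.

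## I. Introduction

A quadrotor accelerates along a single body axis. Position controllers therefore compute a desired thrust vector and rotate the vehicle toward it. Two obstacles stand in the way of global guarantees. The thrust direction lives on a sphere, which rules out global stabilization by continuous feedback [17]. Also, the desired direction is undefined when the desired thrust vector is zero.

Some analyses take the desired direction to be well defined along the motion [2], [3]. Others enforce this by limiting the position feedback. Together with hybrid attitude control, that approach gives global asymptotic tracking [4], [5] and semi-global exponential tracking [6]; see [7] for a predictive version. A limited acceleration, however, excludes a global exponential estimate, and large disturbances can overpower it.

A few designs let the command vanish. In [8], the attitude controller is switched off near zero thrust. The method of [9] gives exponential convergence to a small neighborhood of the reference. Willebeek-LeMair and Woolsey [10] redesign an input-to-state stabilizing position law so that it uses positive thrust. They cover references through free fall, but obtain practical rather than exact tracking. They also point out that the usual treatments of the singularity complicate or preclude input-to-state stability (ISS).

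Our starting point is the theorem of Leomanni et al. [1]; a related construction for bounded laws appears in [11]. Given a stabilizer $u_\xi$ for the double integrator with $\|u_\xi\|\ge\epsilon>0$, the authors of [1] build an attitude law on $\mathcal S^2$ and a composite Lyapunov function that certifies almost global stability. The lower bound on $\|u_\xi\|$ fails for the linear law used in their experiments. Proposition 1 below shows that it fails for every exponential stabilizer with a quadratic-type Lyapunov function.

In this paper, we strengthen that theorem for references with bounded acceleration and jerk that stay away from free fall.

- Theorem 1 drops the lower bound on $\|u_\xi\|$. For any smooth stabilizer with a strict Lyapunov function, one binary state gives uniform global asymptotic stability with positive thrust.
- Theorem 2 treats globally Lipschitz stabilizers with a quadratic-type Lyapunov function. It gives uniform global exponential stability, at a rate arbitrarily close to the nominal one, and ISS with a linear gain. The angular velocity is bounded and the thrust grows at most linearly with the error.
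- Theorem 3 drops the lower bound while keeping the feedback smooth and memoryless. Almost all solutions track exactly, and all of them track to a prescribed accuracy.
- Corollary 1 extends the exponential estimate to torque inputs, without disturbances.

To our knowledge, no earlier positive-thrust design has the global exponential or ISS estimate of Theorem 2. Several ingredients are borrowed. The composite structure and the feedforward term come from [1], the potential on $\mathcal S^2$ from [6], and the hysteresis from [12], [6]. Cutoffs near zero thrust appear in [8], [10], and [10] also scales the attitude error by the thrust magnitude. What we add is a way of combining them so that a single Lyapunov function decreases strictly across the singularity. The command can be small only when the translational error is not, and the nominal decrease then pays for an uncontrolled attitude.

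Section II states the problem, Section III contains the results, Section IV gives an explicit tuning, and Section V concludes.

*Notation:* We write $\zeta=[0\;0\;1]^T$, $[v]_\times$ for the cross product matrix, $\|\cdot\|$ for the 2-norm, and $\langle z\rangle=\sqrt{1+\|z\|^2}$. The letter $c$ denotes positive constants, independent of time, state and disturbance, that may change from line to line.

## II. Problem Formulation

We use the model of [1] with an added disturbance:

$$\ddot p=R^T\zeta f-\zeta g+w,\qquad \dot R=-[\omega]_\times R.\tag{1}$$

Here $p\in\mathbb R^3$ is the position, $g$ is gravity, and $R\in\mathcal{SO}(3)$ maps inertial to body coordinates. The inputs are the thrust acceleration $f$ and the angular velocity $\omega$. The disturbance $w$ is unknown, measurable and locally bounded. It is zero unless stated otherwise.

**Assumption 1.** The reference $p_r$ is smooth, $d=\ddot p_r+\zeta g$ stays in a compact set $\mathcal D\subset\mathbb R^3\setminus\{0\}$, and $\dot d$ is bounded.

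Let $d_m$ and $d_M$ be the minimum and maximum of $\|d\|$ on $\mathcal D$. The lower bound is also required in [1]. The upper bounds on $d$ and $\dot d$ are not listed there, and we use them to obtain uniform estimates. The tracking errors are

$$x_1=p-p_r,\quad x_2=\dot p-\dot p_r,\quad z=(x_1,x_2),\quad \tilde n=R^T\zeta-\frac{d}{\|d\|},\quad e=(z,\tilde n).$$

**Problem 1.** Find a control law with $f>0$, defined at every state, and a Lyapunov function ensuring that, for some $\beta\in\mathcal{KL}$, all solutions satisfy

$$\|e(t)\|\le\beta(\|e(t_0)\|,t-t_0),\qquad t\ge t_0.\tag{2}$$

The design starts from a stabilizer for the double integrator with state $\xi=(\xi_1,\xi_2)\in\mathbb R^6$.

**Assumption 2.** There are a smooth law $u_\xi(\xi,d)$ with $u_\xi(0,d)=d$, a positive definite and radially unbounded $C^1$ function $V_\xi$, and a continuous positive definite function $W$, such that

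$$\frac{\partial V_\xi}{\partial \xi_1}\xi_2+\frac{\partial V_\xi}{\partial \xi_2}\big(u_\xi(\xi,d)-d\big)\le -W(\xi)\qquad\forall\,\xi\in\mathbb R^6,\ d\in\mathcal D.\tag{3}$$

With $L=\|\partial V_\xi/\partial\xi_2\|$, the ratio $L^2/W$ is bounded for $0<\|\xi\|\le1$.

**Remark 1.** No lower bound on $\|u_\xi\|$ is imposed. Unlike [1], we ask for a strict Lyapunov function. By the converse theorem [13, Thm. 4.17], one exists for every smooth globally stabilizing law of the form $d+k(\xi)$. The condition on $L^2/W$ is only a normalization. To enforce it, take $\gamma\in\mathcal K$ with $\gamma(V_\xi)\le W$ near the origin, and replace $(V_\xi,W)$ by $\big(\int_0^{V_\xi}\gamma,\ \gamma(V_\xi)W\big)$.

The exponential results use one more hypothesis, which every stabilizing law $d-K\xi$ satisfies with a quadratic $V_\xi$.

**Assumption 3.** The Jacobian of $u_\xi$ is bounded on $\mathbb R^6\times\mathcal D$. Moreover, for positive constants $\alpha,c_1,c_2,c_3$,

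$$W=\alpha V_\xi,\qquad c_1\|\xi\|^2\le V_\xi\le c_2\|\xi\|^2,\qquad L\le c_3\|\xi\|.$$

Such stabilizers are never admissible in [1], and in particular not in its exponential corollary. The proof is a standard degree argument, cf. [15].

**Proposition 1.** Under Assumptions 2 and 3, $u_\xi(\cdot,d)$ has a zero for every $d\in\mathcal D$.

*Proof.* Let $F_s(\xi)=(\xi_2,\,u_\xi(\xi,d)-sd)$ for $s\in[0,1]$. The derivative of $V_\xi$ along $F_s$ is at most $-\alpha c_1\|\xi\|^2+c_3d_M\|\xi\|$, so no $F_s$ vanishes on a sufficiently large sphere. Hence $F_0$ and $F_1$ have the same degree on the enclosed ball. The only zero of $F_1$ is the origin. An isolated asymptotically stable equilibrium in $\mathbb R^n$ has index $(-1)^n$ [14, Thm. 52.1]. The degree is therefore nonzero, and $F_0$ has a zero. ∎

## III. Main Result

We first write the error dynamics in variables that remain regular at zero commanded thrust. We then design the controller.

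### A. Tracking Error Dynamics

Set $v=u_\xi(z,d)$, $\rho=\|v\|$ and $y=Rv$. When $\rho>0$, the unit vector $x_3=y/\rho$ is the desired thrust direction in body coordinates, as in [1]. From (1),

$$\dot x_1=x_2,\qquad \dot x_2=v-d+\Delta+w,\qquad \dot y=[y]_\times\omega+R\Big(\nu+\frac{\partial u_\xi}{\partial x_2}w\Big),\tag{4}$$

where

$$\Delta=R^T(\zeta f-y),\qquad \nu=\frac{\partial u_\xi}{\partial x_1}x_2+\frac{\partial u_\xi}{\partial x_2}(R^T\zeta f-d)+\frac{\partial u_\xi}{\partial d}\dot d.$$

The vector $\nu$ is the disturbance-free derivative of $v$ and is available to the controller. Fix a continuous function $N(z)$ such that $\|\nu\|\le N(z)$ for all $t$, all $R$, and all $f\in[0,\rho+\langle z\rangle]$.

For $r\in\mathcal S^2\setminus\{\zeta\}$, define

$$a=1-\zeta^Tx_3,\quad b=1-r^Tx_3,\quad \delta=1-\zeta^Tr,\quad h=\frac{a}{a+b},\quad H(y,r)=\rho^2h,$$

with $H(0,r)=0$. The potential $h\in[0,1]$ is that of [6]. It has its minimum at $\zeta$ and its maximum at $r$. The factor $\rho^2$ removes the singularity at $y=0$. Products containing $H$ are understood to vanish there.

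**Lemma 1.** The function $H$ is continuously differentiable, and

$$\|\nabla_yH\|\le4\sqrt{H/\delta},\qquad \delta H\le\|\rho\zeta-y\|^2\le 8H,\tag{5}$$

$$\|\rho\zeta-y\|\le\sqrt{2\delta}\,\rho+4\sqrt{(1-h)H}.\tag{6}$$

Lemmas 1 and 2 are proved in the Appendix. Lemma 1 lets us compare $H$ with $e$. Indeed,

$$R^T(\rho\zeta-y)=\|d\|\tilde n+(\rho-\|d\|)R^T\zeta+(d-v),$$

so (5) gives

$$\sqrt{\delta H}\le d_M\|\tilde n\|+2\|v-d\|,\qquad d_m\|\tilde n\|\le\sqrt{8H}+2\|v-d\|.\tag{7}$$

Here $\|v-d\|$ is bounded by a $\mathcal K_\infty$ function of $\|z\|$, which is linear under Assumption 3.

### B. Control Design

Let $\sigma_0:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Given smooth positive functions $\epsilon(z)$ and $\kappa(z)$, put $\sigma=\sigma_0(\rho/\epsilon)$. The control law is

$$f=\sigma\rho+(1-\sigma)\epsilon,\qquad \omega=\sigma\left(R\,\frac{[v]_\times\nu}{\rho^2}+\frac{\kappa}{2\delta}\,[b\zeta-ar]_\times x_3\right),\tag{8}$$

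with $\omega=0$ when $\rho\le\epsilon$. For fixed $r$, it is smooth on the whole state space, and $\epsilon\le f\le\rho+\epsilon$. Furthermore,

$$\|\Delta\|=\|\rho\zeta-y\|\ \text{ if }\rho\ge2\epsilon,\qquad \|\Delta\|\le4\epsilon\ \text{ if }\rho\le2\epsilon.\tag{9}$$

**Lemma 2.** Under (8), with $r$ constant and $w=0$,

$$\dot H=-\sigma\kappa(1-h)H+S,\qquad |S|\le4\rho\|\nu\|/\sqrt\delta,\tag{10}$$

where $S$ does not depend on $\kappa$. If $\sigma=1$, then $S=2h\,v^T\nu$ and $\dot h=-\kappa h(1-h)$.

The binary state is $r\in\{\pm[1\;0\;0]^T\}$, so that $\delta=1$. It obeys

$$\dot r=0\ \text{ if }\ \rho\le\epsilon\ \text{ or }\ r^Ty\le\rho/2,\qquad r^+=-r\ \text{ if }\ \rho\ge\epsilon\ \text{ and }\ r^Ty\ge\rho/2.\tag{11}$$

Where both conditions hold, either behavior is allowed [16].

To tune the law, choose any $\theta\in(0,1)$ and $k_1,k_2>0$. Choose $\eta>0$ such that $\rho\ge d_m/2$ whenever $\|z\|\le\eta$ and $d\in\mathcal D$. Then select $\epsilon$ and $\kappa$, in this order, so that

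$$\epsilon\le\langle z\rangle\ \text{ for all }z,\qquad \epsilon\le d_m/4\ \text{ for }\|z\|\le\eta,\tag{12}$$

$$4\epsilon L+\frac{4\epsilon(2N+k_1\epsilon)}{k_2}\le\theta W\quad\text{for }\|z\|\ge\eta,\tag{13}$$

$$\kappa\ge5\left(k_1+\frac N\epsilon+\frac{2k_2L^2}{\theta W}\right)\quad\text{for }z\ne0.\tag{14}$$

These choices are always possible. On each bounded set, (12) and (13) hold for all small $\epsilon$, and the right side of (14) is bounded. A partition of unity then gives smooth functions.

**Theorem 1.** Let Assumptions 1 and 2 hold, and consider (1) with $w=0$ under (8) and (11)–(14). Every maximal solution exists for all $t\ge t_0$, switches finitely many times, has $f>0$, and satisfies (2) with one $\beta\in\mathcal{KL}$. Moreover,

$$V=V_\xi(z)+\frac{H(y,r)}{k_2}\tag{15}$$

is a global Lyapunov function. Between switches and at switches, respectively,

$$\dot V\le-(1-\theta)W-\frac{k_1}{k_2}H,\qquad V^+\le V-\frac{\rho^2}{20k_2}.\tag{16}$$

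*Proof.* By (3) and (4), $\dot V_\xi\le-W+L\|\Delta\|$. We treat two cases between switches, and then the switches.

*Case 1: $\rho\ge2\epsilon$.* Here $\sigma=1$, and $\|\Delta\|\le\sqrt{8H}$ by (5) and (9). Rule (11) gives $b\ge1/2$. Since $a\le2$, it follows that $1-h\ge1/5$. By Lemma 2, $|S|\le2HN/\rho\le HN/\epsilon$. Hence

$$\dot V\le-W+L\sqrt{8H}-\Big(\frac\kappa5-\frac N\epsilon\Big)\frac H{k_2}.$$

For $z\ne0$, Young's inequality gives $L\sqrt{8H}\le\theta W+2L^2H/(\theta W)$, and (14) yields the first inequality in (16). For $z=0$, we have $L=0$, and $\kappa\ge5(k_1+N/\epsilon)$ by continuity. The same inequality follows.

*Case 2: $\rho<2\epsilon$.* By (12) and the choice of $\eta$, we have $\|z\|>\eta$. Also $\|\Delta\|\le4\epsilon$, $\dot H\le8\epsilon N$ and $H\le4\epsilon^2$. Using (13),

$$\dot V+\frac{k_1}{k_2}H\le-W+4\epsilon L+\frac{8\epsilon N+4k_1\epsilon^2}{k_2}\le-(1-\theta)W.$$

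*Switches.* At a switch, $b\le1/2$ and $b^+=2-b\ge3/2$. Since $r\perp\zeta$ and $r^Tx_3\ge1/2$, we have $a\ge1-\sqrt3/2>1/8$, and so $h\ge1/5$. Therefore

$$h-h^+=h\,\frac{b^+-b}{a+b^+}\ge\frac15\cdot\frac14,$$

which is the second inequality in (16).

By (7), $V$ is bounded above and below by $\mathcal K_\infty$ functions of $\|e\|$, uniformly in $t$ and $r$. By (16), $z$ stays in a compact set, on which $\epsilon$ has a positive minimum. Each switch thus lowers $V$ by at least a fixed amount, so there are finitely many. The set where no switch is allowed is open and flowing is allowed there, so maximal solutions exist for all $t\ge t_0$. Finally, $(1-\theta)W+k_1H/k_2$ is bounded below by a positive definite function of $V$. The comparison principle gives (2). ∎

**Theorem 2.** Let Assumptions 1–3 hold. Set $\lambda=(1-\theta)\alpha/2$ and take $k_1\ge2\lambda$. Conditions (12)–(14) can be met with $\epsilon=\epsilon_0\langle z\rangle$ and with $\epsilon_0$, $\kappa$ constant. For this tuning there are constants $M,\bar\omega$ with the following property. For every initial state and every disturbance $w$, maximal solutions of (1), (8), (11) exist for all $t\ge t_0$ and satisfy

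$$\|e(t)\|\le M\exp(-\lambda(t-t_0))\,\|e(t_0)\|+M\int_{t_0}^t\exp(-\lambda(t-s))\,\|w(s)\|\,ds,\tag{17}$$

$$\epsilon_0\le f\le M\langle z\rangle,\qquad \|\omega\|\le\bar\omega.\tag{18}$$

*Proof.* Assumption 3 gives $\rho\le c\langle z\rangle$ and allows $N=N_0\langle z\rangle$ with $N_0$ constant. For $\epsilon_0\le1$, the left side of (13) is at most $c\epsilon_0\langle z\rangle^2$. For $\|z\|\ge\eta$, $W$ is at least a constant times $\langle z\rangle^2$. So (12) and (13) hold for small $\epsilon_0$. The right side of (14) is then bounded, and $\kappa$ can be constant.

The bounds on $f$ are immediate. The Appendix shows that $\|[b\zeta-ar]_\times x_3\|=\sqrt{2\delta ab}\le\sqrt{8\delta}$. Since $\omega=0$ unless $\rho>\epsilon$,

$$\|\omega\|\le\bar\omega:=N_0/\epsilon_0+\kappa\sqrt{2/\delta}.$$

By (4), the disturbance adds at most $(L+c\|\nabla_yH\|)\|w\|$ to $\dot V$. With (5) and (16), this gives

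$$\dot V\le-2\lambda V+c\sqrt V\,\|w\|\tag{19}$$

almost everywhere between switches. Each switch lowers $V$ by at least $\epsilon_0^2/(20k_2)$. On a bounded time interval, $V$ and its total increase are therefore bounded, and the number of switches is finite. By (7), $V$ lies between two positive multiples of $\|e\|^2$. The comparison principle applied to $\sqrt V$ gives (17). ∎

Any rate $\lambda$ can be assigned by placing the poles of a linear $u_\xi$. The nominal transient bound is also nearly recovered. For $w=0$ and any initial attitude,

$$V_\xi(z(t))\le\exp(-2\lambda(t-t_0))\Big(V_\xi(z(t_0))+\frac{\rho(t_0)^2}{k_2}\Big),$$

where $\theta$ and $1/k_2$ can be chosen arbitrarily small.

**Remark 2.** The thrust cannot be bounded in Theorem 2. If $|f|\le\bar f$ and $w=0$, then $\|x_2(t)\|\ge\|x_2(t_0)\|-(\bar f+d_M)(t-t_0)$, which contradicts (17) for large initial velocities. The bound $\bar\omega$ depends on the design. For a constant reference it can be made as small as desired, at a proportional cost in $\lambda$. Indeed, for $w=0$ and $s>0$, the map $(p,R,f,\omega)(t)\mapsto(s^{-2}p,R,f,s\omega)(st)$ preserves solutions of (1).

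**Remark 3.** Law (8) uses all three components of $\omega$, whereas [1] leaves $\zeta^T\omega$ free for heading control. One extra scalar state $\psi$ restores this freedom. Evaluate (8) and (11) at $\hat R=\exp(-\psi[\zeta]_\times)R$, and call the resulting rate $\hat\omega$. For any choice of $\zeta^T\omega$, set

$$(I-\zeta\zeta^T)\omega=(I-\zeta\zeta^T)\exp(\psi[\zeta]_\times)\hat\omega,\qquad \dot\psi=\zeta^T(\hat\omega-\omega).$$

Then $\hat R^T\zeta=R^T\zeta$ and $\dot{\hat R}=-[\hat\omega]_\times\hat R$, so (2) and (17) still hold.

### C. Smooth Memoryless Control

No smooth memoryless law can achieve (2), for a familiar reason [17]. Fix $z(t_0)=0$. For large $t$, the map $R(t_0)\mapsto R(t)^T\zeta$ would omit a point of $\mathcal S^2$ and so be null-homotopic. Yet it is homotopic to the bundle projection $\mathcal{SO}(3)\to\mathcal S^2$, which is not null-homotopic.

The lower bound on $\|u_\xi\|$ can nevertheless be removed without switching. We place the repelling direction $r$ close to $\zeta$, so that even a solution resting at $r$ delivers nearly the commanded thrust.

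**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\mu>0$ and $\theta\in(0,1)$. There are smooth functions $\epsilon(z)$, $\kappa(z)$, $r(z)$ for which (8) is a smooth memoryless law on the whole state space, with $f>0$ and the following properties.

1. For $w=0$, all solutions exist for $t\ge t_0$. For each $\Lambda>0$ there is $T$ such that the solutions with $\|z(t_0)\|\le\Lambda$ have uniformly bounded errors and satisfy $\|z(t)\|\le\mu$ for $t\ge t_0+T$.
2. For $w=0$, the set $e=0$ is uniformly asymptotically stable. For each $t_0$, the initial states from which $e\not\to0$ form a closed null set, contained in countably many submanifolds of codimension two.
3. Under Assumption 3, one can take $r$, $\kappa$ and $\epsilon/\langle z\rangle$ constant. Then (18) holds, and for every solution and every $w$, $\|z(t)\|$ is at most $\mu$ plus the right side of (17), with $\lambda=(1-\theta)\alpha/2$. For $w=0$, $\|e(t)\|=O(\exp(-\lambda t))$ outside the null set of item 2.

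*Proof.* *Tuning.* Fix $k_1>0$, with $k_1=2\lambda$ under Assumption 3. Decrease $\eta$ so that $\eta\le\mu$. Choose $\ell>0$ such that $V_\xi\le2\ell$ implies $\|z\|<\eta$. Under Assumption 3, take $2\ell<c_1\eta^2$. All inequalities below are required for every $d\in\mathcal D$.

Choose a smooth $\epsilon$ satisfying (12), and a smooth $\delta(z)\in(0,1]$ that is constant on $\|z\|\le\eta$, such that

$$L\big(4\epsilon+\sqrt{2\delta}\,\rho\big)\le\theta W/3\quad\text{when }V_\xi\ge\ell.\tag{20}$$

Set $r=[\sqrt{\delta(2-\delta)}\;\;0\;\;1-\delta]^T$ and $Q=\sigma(1-h)H$. The dependence of $r$ on $z$ adds the term $(\partial H/\partial r)\dot r$ to (10), and this term does not involve $\kappa$. Hence $\dot H\le-\kappa Q+\bar S(z)$ for a continuous function $\bar S$ independent of $\kappa$.

Since $V_\xi$ has compact sublevel sets, there is a continuous nondecreasing function $\gamma>0$ such that

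$$\rho^2\le\gamma(0)\ell\ \text{ when }V_\xi\le\ell,\qquad \bar S+k_1\rho^2\le\theta\gamma(V_\xi)W/3\ \text{ when }V_\xi\ge\ell.\tag{21}$$

Put $k_2=\gamma(0)$. Choose $\kappa$ satisfying (14) and also $\kappa\ge12\gamma(V_\xi)L^2/(\theta W)$ when $V_\xi\ge\ell$.

*Item 1.* Let $\Gamma(s)=\int_0^s\gamma$ and $U=\Gamma(V_\xi)+H$, and abbreviate $\gamma=\gamma(V_\xi)$. By (6) and (9),

$$\|\Delta\|\le4\epsilon+\sqrt{2\delta}\,\rho+4\sqrt Q$$

at every state. When $V_\xi\ge\ell$, Young's inequality gives $4\gamma L\sqrt Q\le\theta\gamma W/3+\kappa Q$. Combining this with (20), (21) and $H\le\rho^2$,

$$\dot U\le-(1-\theta)\gamma W-k_1H\quad\text{when }V_\xi\ge\ell.\tag{22}$$

When $V_\xi\le\ell$, we have $U\le\Gamma(\ell)+\gamma(0)\ell\le\Gamma(2\ell)$. Thus (22) holds whenever $U>\Gamma(2\ell)$. On the part of this region where $U$ is below a given bound, the right side of (22) is bounded away from zero. Every solution therefore enters the set $U\le\Gamma(2\ell)$, within a time depending only on $\Lambda$, and stays there. On that set, $\|z\|<\eta\le\mu$.

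*Item 2.* On $\|z\|\le\eta$, we have $\rho\ge2\epsilon$ and $r$ is constant. Case 1 in the proof of Theorem 1 uses only these facts, (14), and $1-h\ge1/5$. So (15) satisfies the first inequality in (16) on

$$\mathcal N=\{\|z\|<\eta,\ h<4/5\}.$$

By (7) and $\rho\ge d_m/2$, this set contains all states with $\|e\|$ below a fixed positive number. This proves uniform asymptotic stability.

Once a solution stays in $\|z\|<\eta$, Lemma 2 gives $\dot h=-\kappa h(1-h)$ with $\kappa\ge5k_1$. There are two possibilities. Either $h\to0$, in which case the solution eventually stays in $\mathcal N$ and $e\to0$. Or $h\equiv1$, which means $x_3\equiv r$.

In the second case, at some time $t_0+j$ with $j\in\mathbb N$, the solution lies in $\{(z,R):\|z\|<\eta,\ x_3=r\}$. This set is a submanifold of codimension two, because $R\mapsto Rv/\rho$ is a submersion onto $\mathcal S^2$. The flow from $t_0$ to $t_0+j$ is a diffeomorphism onto an open set, so the preimage also has codimension two. The set of converging initial states is open, by uniform asymptotic stability and continuous dependence.

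*Item 3.* Under Assumption 3, take $\epsilon=\epsilon_0\langle z\rangle$ with $\epsilon_0$ and $\delta$ small constants. Then (20) holds and $\bar S\le c\langle z\rangle^2$. Hence $\gamma$ and $\kappa$ can be constant, and $U=k_2V$. The bounds (18) follow as before.

Adding the disturbance to (22) gives (19) whenever $V>2\ell$. The function $\phi=\max\{\sqrt V-\sqrt{2\ell},0\}$ therefore satisfies $\dot\phi\le-\lambda\phi+c\|w\|$ almost everywhere. Since $\|z\|\le\mu+\phi/\sqrt{c_1}$ and $\phi\le c\|e\|$, the stated bound follows. Finally, for $w=0$ we have $\dot V\le-2\lambda V$ on $\mathcal N$. ∎

In contrast with [1], the exceptional set is not given by a formula. On the other hand, the solutions starting in it still track the position to within $\mu$.

### D. Torque Control

We now treat $\omega$ as a state, governed by $J\dot\omega=-[\omega]_\times J\omega+\tau$ with known inertia $J$. This extension was left open in [1]. Keep $f$ and the rule (11). Let $\omega^*$ be the rate prescribed by (8), let $\tilde\omega=\omega-\omega^*$, and apply

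$$\tau=[\omega]_\times J\omega+J\big(\dot\omega^*-k_3(1+\|\tilde\omega\|^2)^2\tilde\omega\big).\tag{23}$$

Here $\dot\omega^*$ is the derivative between switches, computed from the model. Define

$$\omega_d=\frac{[d]_\times\dot d}{\|d\|^2},\qquad E=\|e\|+\|\omega-R\omega_d\|.$$

**Corollary 1.** Take the hypotheses and tuning of Theorem 2, with $w=0$, and let $0<\lambda'<\lambda$. For all sufficiently large $k_3$ there is $M'$ such that every maximal solution under (23) exists for all $t\ge t_0$ and satisfies

$$E(t)\le M'\exp(-\lambda'(t-t_0))\,E(t_0).$$

*Proof.* Let $s=\|\tilde\omega\|^2$ and $\varphi=s/(1+s)$. Between switches, $\dot s=-2k_3(1+s)^2s$ and $\dot\varphi=-2k_3s$.

The rate error adds $k_2^{-1}\nabla_yH^T[y]_\times\tilde\omega$ to $\dot V$. By (5) and $\rho^2\le c(1+V)$, this term is at most $c\sqrt{V(1+V)s}$. Young's inequality gives

$$\dot V\le-2\lambda'V+c_4(1+V)s,$$

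with $c_4$ independent of $k_3$. At a switch, $\rho\ge\epsilon_0\langle z\rangle$ and $1+V\le c\langle z\rangle^2$. So (16) gives $V^+\le V-2m(1+V)$ for a constant $m\in(0,1]$.

Set $Y=V+m(1+V)\varphi$ and take $k_3\ge\lambda'+c_4/m$. Between switches,

$$\dot Y\le-2\lambda'(1+m\varphi)V-2(k_3m-c_4)(1+V)s\le-2\lambda'Y.$$

At a switch, $Y^+\le V-m(1+V)$ and $Y\ge V$, so

$$\sqrt Y-\sqrt{Y^+}\ge\frac{m(1+V)}{2\sqrt V}\ge m.$$

Meanwhile, $\|\tilde\omega\|$ increases by at most $2\bar\omega$. Therefore

$$Z=\sqrt Y+\frac{m}{4\bar\omega}\|\tilde\omega\|$$

drops by at least $m/2$ at each switch and decays at rate $\lambda'$ between switches. Solutions thus switch finitely often and exist for all $t\ge t_0$. Since $V\le Y\le2V+s$, the function $Z$ lies between two positive multiples of $\|e\|+\|\tilde\omega\|$.

It remains to compare $\omega^*$ with $R\omega_d$. Their difference is bounded and vanishes when $e=0$. It is Lipschitz in $(z,R)$ on compact sets, uniformly in $t$. The distance from $(z,R)$ to the set $e=0$ is at most $c\|e\|$. Hence $\|\omega^*-R\omega_d\|\le c\|e\|$, and $Z$ also lies between two positive multiples of $E$. ∎

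## IV. Example

Consider the law $u_\xi=d-K\xi$ used in the experiments of [1], whose vertical position gain is $4.5$. For a hovering reference, it commands zero thrust when the vehicle is at rest $g/4.5\approx2.18$ m above the set point. The controller of [1] is undefined at this state, while Theorems 1–3 apply.

For any stabilizing $K$, the tuning of Theorem 2 is explicit. Let $(A,B)$ describe the double integrator, and take $V_\xi=\xi^TP\xi$ with

$$(A-BK)^TP+P(A-BK)=-I.$$

Then one may use

$$\alpha=\frac1{\|P\|},\qquad c_1=\lambda_{\min}(P),\qquad c_3=2\|P\|,\qquad \eta=\frac{d_m}{2\|K\|},$$

$$N_0=\sup\|\dot d\|+\|K\|\,(2d_M+\|K\|+2).$$

Conditions (12)–(14) hold with

$$\epsilon_0=\min\left\{1,\ \frac{d_m}{4\sqrt{1+\eta^2}},\ \frac{\theta\alpha c_1\eta^2}{4(1+\eta^2)\big(c_3+(2N_0+k_1)/k_2\big)}\right\},$$

$$\kappa=5\left(k_1+\frac{N_0}{\epsilon_0}+\frac{2k_2c_3^2}{\theta\alpha c_1}\right).$$

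These values come from worst-case estimates and give large attitude gains. We report no simulations or flight tests.

## V. Conclusion

For references with bounded acceleration and jerk that stay away from free fall, the composite Lyapunov approach of [1] does not need a nonvanishing thrust command. With one binary state, it gives uniform global asymptotic tracking for every smooth stabilizer with a strict Lyapunov function. With unsaturated thrust and a linear stabilizer, or any other satisfying Assumption 3, it gives uniform global exponential tracking and ISS with bounded angular velocity. Less conservative tuning, integral action and disturbances in the torque-driven model remain to be studied.

## Appendix

### A. Proof of Lemma 1

We have $2a=\|x_3-\zeta\|^2$, $2b=\|x_3-r\|^2$ and $2\delta=\|r-\zeta\|^2$. The triangle inequality gives $\sqrt\delta\le\sqrt a+\sqrt b$, so $\delta/2\le a+b\le4$. Thus $h$ is smooth in $(x_3,r)$. Being homogeneous of degree two in $y$, $H$ is $C^1$ also at $y=0$.

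Let $G=(I-x_3x_3^T)(b\zeta-ar)$. Since $x_3^T(b\zeta-ar)=b-a$,

$$\|[b\zeta-ar]_\times x_3\|^2=\|G\|^2=a^2+b^2-2ab(1-\delta)-(b-a)^2=2\delta ab.$$

The gradient of $h$ on $\mathcal S^2$ is $\nabla h=-G/(a+b)^2$. Hence, as in [6],

$$\|\nabla h\|^2=\frac{2\delta h(1-h)}{(a+b)^2}\le\frac{8h}\delta.$$

Now $\nabla_yH=\rho(2hx_3+\nabla h)$, and the two terms are orthogonal. Since $\delta\le2$,

$$\|\nabla_yH\|^2\le(4+8/\delta)H\le16H/\delta.$$

The rest of (5) follows from $\|\rho\zeta-y\|^2=2\rho^2a=2(a+b)H$.

For (6), the triangle inequality gives $\sqrt{2a}\le\sqrt{2\delta}+\sqrt{2\min\{a,b\}}$. Moreover,

$$\min\{a,b\}=(a+b)\min\{h,1-h\}\le8h(1-h).$$

Substituting this bound and multiplying by $\rho$ gives (6). ∎

### B. Proof of Lemma 2

At $y=0$ we have $\nabla_yH=0$, and (10) holds with $S=0$. Let $y\ne0$ and $\Pi=I-x_3x_3^T$. The triple product identity gives

$$[y]_\times R\frac{[v]_\times\nu}{\rho^2}=-\Pi R\nu,\qquad [y]_\times[b\zeta-ar]_\times x_3=\rho G.$$

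Substituting (8) into (4),

$$\dot y=\frac{\sigma\kappa\rho}{2\delta}G+(I-\sigma\Pi)R\nu.$$

Since $\nabla_yH^TG=-2\delta\rho\,h(1-h)$, we obtain (10) with $S=\nabla_yH^T(I-\sigma\Pi)R\nu$. The bound on $S$ follows from (5), $H\le\rho^2$ and $\|I-\sigma\Pi\|\le1$.

If $\sigma=1$, then $S=\nabla_yH^Tx_3x_3^TR\nu=2h\,v^T\nu$. This equals $h\,\frac{d}{dt}\rho^2$, so $\dot h=-\kappa h(1-h)$. ∎
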